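# The Optimal Curvature Dependence of Fair Multi-Objective Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-objective generalized linear bandits under the logit and probit models. The Pareto regret bound of Lu et al. (2019) is $\tilde O(d\sqrt T/\kappa)$, where $d$ is the dimension, $T$ is the horizon, and $\kappa$ is the smallest slope of the link function. With one logistic objective, later work removed $\kappa$ from the leading term. We show that this is impossible with many objectives once the learner must treat the Pareto optimal arms fairly, even in a weak sense. For large horizons and dimensions, the minimax regret is then $\tilde\Theta(\kappa^{-1/4}d\sqrt T)$ for the logit model and $\tilde\Theta(\kappa^{-1/7}d\sqrt T)$ for the probit model. We also determine the rate for every intermediate number of objectives. The same rates hold without a fairness constraint when each round requests one objective. The upper bounds rest on an elliptical potential inequality in which all past observations may be reweighted in every round.

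## 1 Introduction

In a multi-objective bandit problem, a learner repeatedly pulls an arm and observes a vector of rewards. Usually no arm is best in every objective. The learner is therefore asked to keep its Pareto regret small and to spread its pulls evenly over the Pareto optimal arms (Drugan and Nowé, 2013). The second requirement is essential, because optimizing a single objective already controls the Pareto regret (Xu and Klabjan, 2023).

Lu et al. (2019) introduced the generalized linear version of this problem, with $m$ objectives and arms in $\mathbb R^d$. Their algorithm samples uniformly from an approximate Pareto front. They tested its fairness on logit and probit rewards and left a fairness guarantee open. All objectives share one design matrix, so their regret bound depends only logarithmically on $m$. However, it carries a factor $1/\kappa$, which is at least exponential in the norm of the coefficients.

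For a single logistic objective, this factor disappears from the leading term when observations are weighted by the local slope of the link (Faury et al., 2020). With several objectives, each objective weights the data differently. The usual potential argument must then be repeated for each one, which costs $\sqrt m$. Replacing all weights by $\kappa$ instead costs $\kappa^{-1/2}$. Can a fair learner avoid both costs?

We prove that it cannot, and we find the unavoidable cost up to logarithmic factors. For many objectives, the factor multiplying $d\sqrt T$ is as follows.

| | Logit | Probit |
|---|---|---|
| Lu et al. (2019), no fairness guarantee | $\kappa^{-1}$ | $\kappa^{-1}$ |
| Likelihood confidence sets with the usual potential argument | $\kappa^{-1/2}$ | $\kappa^{-1/2}$ |
| **This paper, upper and lower bounds** | $\kappa^{-1/4}$ | $\kappa^{-1/7}$ |

Both exponents have the same geometric origin. Suppose that arms have norm at most $1$, coefficients have norm at most $D$, and each objective has its own group of good arms, on which its linear predictor is $-z$. The problem is hard when the other groups lie far out on the flat part of the link, where they reveal little about this objective. Our lower bound places them near $-(D+z)/2$. Our upper bound shows that no arrangement, in any dimension, is substantially worse. The hardest choice is $z=0$ for the logit model and $z=D/7$ for the probit model.

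## 2 Related Work

We review curvature in generalized linear bandits and then fairness in multi-objective bandits.

### 2.1 Generalized Linear Bandits

Filippi et al. (2010) proved a regret bound of $\tilde O(d\sqrt T/\kappa)$. For the logit model, Faury et al. (2020) obtained $\tilde O(d\sqrt{T/\kappa})$ and $\tilde O(d\sqrt T+d^2/\kappa)$, and Abeille et al. (2021) found the instance-wise optimal leading term. Lee et al. (2024) treated self-concordant models with likelihood confidence sets, and Zhang et al. (2025) obtained a nearly optimal leading term with one-pass updates. These results concern one objective. Most of them write $\kappa$ for the reciprocal of our $\kappa$.

Exponentially hard logistic instances appear in Dong et al. (2019). Closest to our construction is the eluder dimension lower bound of Bakhtiari et al. (2025), which already compares the slopes at $0$ and $-D/2$. They show that localization confines this effect to a lower-order term. In our problem, the packed coefficient vectors are the true coefficients of different objectives, so the effect remains in the leading term.

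### 2.2 Multi-Objective Bandits

Pareto regret is compared with single-objective regret by Xu and Klabjan (2023) and Guan and Xu (2026). Auer et al. (2016) and Kim et al. (2023) identify the Pareto front by discarding arms that are confidently dominated, a rule that we also use. Xu (2026) proves instance-dependent guarantees for balanced sampling with unstructured arms and a stable front. Our guarantees are worst-case, and our fairness measure is modeled on the meritocratic requirement of Joseph et al. (2016). We know of no earlier result that determines the joint dependence on $m$ and $\kappa$.

## 3 Fair Multi-Objective Generalized Linear Bandits

This section fixes the notation and the model, gives the algorithm, and states the results.

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $\|x\|_A^2=x^\top Ax$. The centered Euclidean ball of radius $R$ is $\mathcal B_R$, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive universal constants that may change from line to line. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $T$, $m$, $1/\delta$ and $1/\kappa$. These include powers of $D$.

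### 3.2 Learning Model

#### Problem Formulation

The learner knows a finite arm set $\mathcal X\subset\mathcal B_1\subset\mathbb R^d$, a bound $D\ge3$, and the link $\mu$. The coefficients $\theta_1,\dots,\theta_m\in\mathcal B_D$ are unknown. In round $t$, the learner draws $x_t$ from a distribution $p_t$ determined by the history $\mathcal H_{t-1}$. It then observes $y_t\in\{0,1\}^m$ with

$$\Pr(y_t^i=1\mid\mathcal H_{t-1},x_t)=\mu(\theta_i^\top x_t).$$

The components of $y_t$ may be dependent. We consider the two links in the experiments of Lu et al. (2019) and attach a function $h$ to each.

- **Logit:** $\mu(z)=1/(1+e^{-z})$ and $h(z)=|z|$.
- **Probit:** $\mu$ is the standard normal distribution function and $h(z)=z^2/2$.

In both cases $h$ is even, convex and $D$-Lipschitz on $[-D,D]$, and

$$\tfrac14e^{-h(z)}\le\mu'(z)\le e^{-h(z)}.\tag{1}$$

The smallest slope on $[-D,D]$ is $\kappa=\mu'(D)$, so $\kappa\asymp e^{-h(D)}$.

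#### Performance Metric

Let $\mu_x^i=\mu(\theta_i^\top x)$. The Pareto front $\mathcal O^*$ consists of the arms $x$ for which no arm is at least as good in all objectives and better in one.

**Definition 1 (Pareto regret).** The gap of an arm and the Pareto regret are

$$\Delta x=\max_{x'\in\mathcal X}\min_{i\in[m]}(\mu_{x'}^i-\mu_x^i),\qquad PR(T)=\sum_{t=1}^T\Delta x_t.$$

This agrees with the definition used by Lu et al. (2019). The maximum is always attained in $\mathcal O^*$.

**Definition 2 (Unfairness).** The envy in round $t$ and the unfairness are

$$\mathrm{env}_t=\max_{x^*\in\mathcal O^*}\sum_{x\in\mathcal X}\big(p_t(x)-p_t(x^*)\big)_+,\qquad UF(T)=\sum_{t=1}^T\mathrm{env}_t.$$

The envy lies in $[0,1]$. It vanishes exactly when all Pareto optimal arms are equally likely and no other arm is more likely. In particular, it vanishes under uniform sampling from any set that contains $\mathcal O^*$. We call a learner *weakly fair* if $\mathbb E[UF(T)]\le T/2$ on every instance.

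We also study a task that does not involve Definition 2.

**Definition 3 (Request regret).** If an objective $i_t$ is announced before each round $t$, the request regret is

$$RR(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal X}\mu_x^{i_t}-\mu_{x_t}^{i_t}\Big).$$

The learner still observes all $m$ rewards.

### 3.3 Algorithm

Let $\mathcal L_{t,i}(\theta)$ be the negative log-likelihood of the rewards of objective $i$ in rounds $1,\dots,t-1$. Put $\gamma=1+\log(2m/\delta)+d\log(1+4D^2T)$ and

$$\mathcal C_{t,i}=\Big\{\theta\in\mathcal B_D:\ \mathcal L_{t,i}(\theta)\le\min_{\mathcal B_D}\mathcal L_{t,i}+\gamma\Big\}.$$

Let $\overline\mu_{t,x}^i$ and $\underline\mu_{t,x}^i$ be the largest and smallest values of $\mu(\theta^\top x)$ over $\mathcal C_{t,i}$. The width of an arm is $w_t(x)=\max_i(\overline\mu_{t,x}^i-\underline\mu_{t,x}^i)$.

> **Algorithm 1.** Input: an integer $2\le k\le T$ and $\delta\in(0,1)$.
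>
> Split the rounds into blocks of length $k$, the last possibly shorter. In the block that starts at round $t$:
>
> 1. Let $\mathcal O_t$ be the set of arms $x$ for which no $x'\in\mathcal X$ satisfies $\underline\mu_{t,x'}^i>\overline\mu_{t,x}^i$ for all $i$.
> 2. In round $t$, pull an arm of $\mathcal O_t$ with the largest width.
> 3. In the other rounds of the block, sample uniformly from $\mathcal O_t$.

The set $\mathcal O_t$ is nonempty, since it contains any maximizer of $\overline\mu^1_{t,x}$.

### 3.4 Theoretical Guarantees

All our bounds are expressed through

$$\Gamma_m=\max_{0\le z\le D}\ \min\Big\{m\,e^{-h(z)},\ e^{h((D+z)/2)-2h(z)}\Big\},\tag{2}$$

where the first entry is dropped for $m=\infty$.

For the logit model, both entries decrease in $z$, so

$$\Gamma_m=\min\{m,e^{D/2}\}\asymp\min\{m,\kappa^{-1/2}\}.$$

For the probit model, the second exponent equals $D^2/7-\frac78(z-D/7)^2$. Hence

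$$\Gamma_m=m\ \text{ if }m\le e^{D^2/8},\qquad \Gamma_m=e^{D^2/7}\asymp\kappa^{-2/7}\ \text{ if }m\ge e^{15D^2/98},$$

and (2) interpolates between these regimes. For both links, $\Gamma_m\ge1$ and (2) has a maximizer in $[0,D/7]$.

We begin with the potential inequality. The weights of all past arms in $A_t$ depend on the current parameter $\vartheta_t$, so the matrices $A_t$ need not increase.

**Theorem 1.** *Let $\Lambda=\rho D^2\ge1$. For arbitrary $x_1,\dots,x_T\in\mathcal B_1$ and $\vartheta_1,\dots,\vartheta_T\in\mathcal B_D$, put*

$$z_t=|\vartheta_t^\top x_t|,\qquad A_t=I_d+\sum_{s=1}^te^{-\rho(\vartheta_t^\top x_s)^2}x_sx_s^\top.$$

*Then*

$$\sum_{t=1}^Te^{-\rho\left(\frac{D+z_t}2\right)^2}\|x_t\|_{A_t^{-1}}^2\le C\Lambda^3d\log(1+T).$$

The usual argument gives such an inequality with the weight evaluated at $D$. Theorem 1 evaluates it at the midpoint of $z_t$ and $D$. To apply it to our links, define

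$$H_t(\vartheta)=I_d+\sum_{s=1}^te^{-h(\vartheta^\top x_s)}x_sx_s^\top.$$

**Corollary 1.** *If the sequence $(\vartheta_t)$ takes at most $\ell\le\infty$ distinct values, then*

$$\sum_{t=1}^Te^{-2h(z_t)}\|x_t\|^2_{H_t(\vartheta_t)^{-1}}\le CD^6\,\Gamma_\ell\,d\log(1+T).$$

This yields a joint guarantee for regret and fairness.

**Theorem 2.** *With probability at least $1-\delta$, Algorithm 1 has zero envy in all but $\lceil T/k\rceil$ rounds, and*

$$PR(T)\le\tilde O\Big(\min\Big\{d\sqrt{k\Gamma_\infty T},\ d\sqrt{k\Gamma_mT}+kd^2/\kappa\Big\}\Big).$$

The next theorem shows that the factor $\Gamma_m$ is necessary.

**Theorem 3.** *Let $m\ge1$, $d\ge C\log^2(1/\kappa)$ and $T\ge Dd^2/\kappa$. There is a finite arm set on which every weakly fair learner satisfies*

$$\mathbb E[PR(T)]\ge c\,d\sqrt{\Gamma_mT/D}$$

*for some $\theta_1,\dots,\theta_m\in\mathcal B_D$, with reward components that are independent given the arm.*

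The same factor governs the request regret.

**Theorem 4.** *Pulling $x_t\in\arg\max_x\overline\mu_{t,x}^{i_t}$ gives, with probability at least $1-\delta$,*

$$RR(T)\le\tilde O\Big(\min\Big\{d\sqrt{\Gamma_\infty T},\ d\sqrt{\Gamma_mT}+d^2/\kappa\Big\}\Big).$$

*Under the conditions on $d$ and $T$ in Theorem 3, there are an arm set and a fixed request sequence on which every learner has $\mathbb E[RR(T)]\ge c\,d\sqrt{\Gamma_mT/D}$ for some coefficients.*

**Remark.** With $k=4$, $\delta=1/T$ and $T\ge8$, Algorithm 1 is weakly fair. Thus, for $d\ge C\log^2(1/\kappa)$ and $T\ge Dd^2/\kappa^2$, the minimax Pareto regret of weakly fair learners and the minimax request regret are both

$$\tilde\Theta\big(d\sqrt{\Gamma_mT}\big).$$

Any smaller constant level of unfairness per round gives the same rate. Choosing $k\asymp T^{1/3}$ makes both regret and unfairness sublinear.

## 4 Analysis

We prove the results in the order in which they were stated.

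### 4.1 Proof of Theorem 1

We first recall the usual potential inequality (Hazan et al., 2007; Abbasi-Yadkori et al., 2011). If $\psi_s\ge0$ and $Z_t=I_d+\sum_{s\le t}\psi_sx_sx_s^\top$, then $\psi_t\|x_t\|_{Z_t^{-1}}^2=1-\det Z_{t-1}/\det Z_t$. Therefore

$$\sum_{t=1}^T\psi_t\|x_t\|^2_{Z_t^{-1}}\le\log\det Z_T\le d\log\Big(1+\sum_{t=1}^T\psi_t\Big).\tag{3}$$

We will apply (3) with random weights. They are chosen so that rounds $s$ and $t$ are rarely both selected when $|\vartheta_t^\top x_s|$ is large. This follows the spirit of the Gaussian rounding of Karger et al. (1998). We use a Gaussian symmetric matrix, which handles both signs of the inner product at once. The key fact is the following lemma.

**Lemma 1.** *Let $x,u$ be unit vectors in a two-dimensional subspace $F$ with orthogonal projection $P$. Let $x',u',F',P'$ be another such collection. Put $\beta=|u^\top x|$, $\beta'=|u'^\top x'|$ and $g(\beta)=(1-\beta)^2-4\beta^2$. If a symmetric matrix $G$ satisfies*

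$$\|PGP-(xx^\top-uu^\top)\|_F\le\xi,\qquad\|P'GP'-(x'x'^\top-u'u'^\top)\|_F\le\xi,$$

*then*

$$\|G\|_F^2\ge8(u^\top x')^2+g(\beta)+g(\beta')-12\xi.$$

*Proof.* Let $W=G+2uu^\top-2x'x'^\top$. Since $F$ is two-dimensional, it contains a unit vector $v$ orthogonal to $x'$. The eigenvalues of $xx^\top+uu^\top$ on $F$ are $1\pm\beta$, so

$$v^\top Wv\ge(v^\top x)^2+(v^\top u)^2-\xi\ge1-\beta-\xi.$$

Similarly, a unit vector $v'\in F'$ orthogonal to $u$ satisfies

$$v'^\top Wv'\le-(v'^\top x')^2-(v'^\top u')^2+\xi\le-(1-\beta'-\xi).$$

Counting the positive and negative eigenvalues of $W$ separately gives

$$\|W\|_F^2\ge(1-\beta-\xi)_+^2+(1-\beta'-\xi)_+^2\ge(1-\beta)^2+(1-\beta')^2-4\xi.$$

On the other hand, $u^\top Gu\le\beta^2-1+\xi$ and $x'^\top Gx'\ge1-\beta'^2-\xi$. Hence

$$\begin{aligned}\|W\|_F^2&=\|G\|_F^2+4u^\top Gu-4x'^\top Gx'+8-8(u^\top x')^2\\&\le\|G\|_F^2+4\beta^2+4\beta'^2+8\xi-8(u^\top x')^2.\end{aligned}$$

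Comparing the two bounds proves the lemma. $\square$

**Lemma 2.** *In the setting of Theorem 1, there are nonnegative random variables $\psi_1,\dots,\psi_T$ such that, for all $s,t\in[T]$,*

$$\mathbb E[\psi_t\psi_s]\le e^{-\rho(\vartheta_t^\top x_s)^2},\qquad c\,\Lambda^{-3/2}e^{-\rho(D+z_t)^2/8}\le\mathbb E[\psi_t]\le1.$$

*Proof.* Define unit vectors in $\mathbb R^{d+2}$ by

$$\bar x_t=\Big(x_t,\sqrt{1-\|x_t\|^2},0\Big),\qquad u_t=\Big(\vartheta_t/D,\,0,\sqrt{1-\|\vartheta_t\|^2/D^2}\Big).$$

Then $u_t^\top\bar x_s=\vartheta_t^\top x_s/D$. Put $\beta_t=z_t/D$ and $V_t=\bar x_t\bar x_t^\top-u_tu_t^\top$. Let $P_t$ be the orthogonal projection onto a two-dimensional subspace that contains $\bar x_t$ and $u_t$.

Draw a symmetric matrix $G$ with density proportional to $\exp(-\Lambda\|G\|_F^2/8)$, and set

$$\mathcal E_t=\{\|P_tGP_t-V_t\|_F\le1/\Lambda\},\qquad\psi_t=e^{\Lambda g(\beta_t)/8-1}\,\mathbf 1_{\mathcal E_t}.$$

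A closed convex set at distance $r>0$ from the origin lies in a half-space at the same distance. It therefore contains $G$ with probability at most $e^{-\Lambda r^2/8}$, a bound that also holds for $r=0$. The set $\mathcal E_t\cap\mathcal E_s$ is closed and convex, so Lemma 1 with $\xi=1/\Lambda$ gives

$$\Pr(\mathcal E_t\cap\mathcal E_s)\le\exp\Big(\tfrac32-\Lambda(u_t^\top\bar x_s)^2-\tfrac\Lambda8\big(g(\beta_t)+g(\beta_s)\big)\Big).$$

This proves the first claim. Taking $s=t$ gives $(\mathbb E\psi_t)^2\le\mathbb E\psi_t^2\le1$.

The map $G\mapsto P_tGP_t$ is an orthogonal projection onto a three-dimensional space that contains $V_t$. Also, $\|V_t\|_F^2=2(1-\beta_t^2)$. Bounding the Gaussian density from below on the ball of radius $1/\Lambda$ around $V_t$ gives

$$\Pr(\mathcal E_t)\ge c\,\Lambda^{-3}\Lambda^{3/2}e^{-\Lambda(\|V_t\|_F+1/\Lambda)^2/8}\ge c\,\Lambda^{-3/2}e^{-\Lambda(1-\beta_t^2)/4}.$$

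The lower bound on $\mathbb E\psi_t$ follows from $g(\beta)-2(1-\beta^2)=-(1+\beta)^2$. $\square$

We now prove Theorem 1. Form $Z_t$ from the weights of Lemma 2. That lemma gives $\mathbb E[\psi_tZ_t]\preceq A_t$. For every vector $v$,

$$\|x_t\|^2_{Z_t^{-1}}\ge2v^\top x_t-v^\top Z_tv.$$

Choose $v=(\mathbb E\psi_t)A_t^{-1}x_t$, multiply by $\psi_t$, and take expectations:

$$\mathbb E\Big[\psi_t\|x_t\|^2_{Z_t^{-1}}\Big]\ge(\mathbb E\psi_t)^2\|x_t\|^2_{A_t^{-1}}\ge c\,\Lambda^{-3}e^{-\rho(D+z_t)^2/4}\|x_t\|^2_{A_t^{-1}}.$$

By (3), Jensen's inequality and $\mathbb E\psi_t\le1$, the left sides sum to at most $d\log(1+T)$. $\square$

### 4.2 Proof of Corollary 1

Write $q_t=\|x_t\|^2_{H_t(\vartheta_t)^{-1}}$. If $\ell$ is finite, applying (3) once for each value of $\vartheta_t$ gives

$$\sum_te^{-h(z_t)}q_t\le\ell d\log(1+T).\tag{4}$$

For the probit model, Theorem 1 with $\rho=1/2$ gives

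$$\sum_te^{-h((D+z_t)/2)}q_t\le CD^6d\log(1+T).$$

The claim follows because (2) implies $e^{-2h(z)}\le\Gamma_\ell\big(e^{-h(z)}/\ell+e^{-h((D+z)/2)}\big)$.

For the logit model, take $\rho=1/D$. Since $|z|\le D/4+z^2/D$, we have $H_t(\vartheta_t)\succeq e^{-D/4}A_t$. For $0\le z\le D$,

$$-2z+\frac D4\le\frac D2-\frac{(D+z)^2}{4D}.$$

Theorem 1 therefore gives $\sum_te^{-2z_t}q_t\le CD^3e^{D/2}d\log(1+T)$. By (4), the same sum is at most $\ell d\log(1+T)$. The claim follows from $\Gamma_\ell=\min\{\ell,e^{D/2}\}$. $\square$

### 4.3 Proof of Theorem 2

Let $\mathrm{KL}(z,z')$ be the Kullback–Leibler divergence between Bernoulli laws with means $\mu(z)$ and $\mu(z')$. Their squared Hellinger distance is

$$\mathrm{He}(z,z')=1-\sqrt{\mu(z)\mu(z')}-\sqrt{(1-\mu(z))(1-\mu(z'))}.$$

**Lemma 3.** *The following hold on $[-D,D]$.*

*(a) The functions $\log\mu$ and $\log(1-\mu)$ are $2D$-Lipschitz, and $\mathrm{He}$ is $D$-Lipschitz in each argument.*

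*(b) If $\bar z$ lies between $z$ and $z'$, then $\mathrm{He}(z,z')\ge cD^{-4}e^{-h(\bar z)}(z-z')^2$.*

*(c) If $|z-z'|\le1/D$, then $\mathrm{KL}(z,z')\le CDe^{-h(z)}(z-z')^2$.*

*Proof.* Let $\mathcal I=\mu'^2/(\mu(1-\mu))$ be the Fisher information. For the logit model, $\mathcal I=\mu'=\mu(1-\mu)$. For the probit model, we use the standard tail bounds $\mu'(z)/(1+|z|)\le\mu(-|z|)\le\frac12e^{-z^2/2}$. In both cases we obtain the first part of (a), together with

$$\tfrac14e^{-h}\le\mathcal I\le2De^{-h}.$$

Put $\varphi=\arcsin\sqrt\mu$. Then $\varphi'=\sqrt{\mathcal I}/2\le D$ and $\mathrm{He}(z,z')=1-\cos(\varphi(z)-\varphi(z'))$. This completes (a).

For (b), the interval between $z$ and $z'$ has a subinterval of length $|z-z'|/(2D^2)\le1/D$ that contains $\bar z$. On it, $h\le h(\bar z)+1$. Thus $|\varphi(z)-\varphi(z')|\ge cD^{-2}e^{-h(\bar z)/2}|z-z'|$. Now use $1-\cos y\ge y^2/3$ for $|y|\le\pi/2$.

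For (c), inequality (1) gives $\mu'\le4e\,\mu'(z')$ between $z$ and $z'$. Bounding KL by the $\chi^2$ divergence gives $\mathrm{KL}(z,z')\le C\mathcal I(z')(z-z')^2$. Finally, $h(z')\ge h(z)-1$. $\square$

The next lemma is the standard likelihood and Hellinger argument (see Zhang, 2006).

**Lemma 4.** *With probability at least $1-\delta$, the following hold for all $t\le T$ and $i\in[m]$. First, $\theta_i\in\mathcal C_{t,i}$. Second, for every $\theta\in\mathcal C_{t,i}$ and every $\vartheta$ on the segment from $\theta_i$ to $\theta$,*

$$\|\theta-\theta_i\|^2_{H_t(\vartheta)}\le\bar\gamma:=CD^4\gamma.$$

*Proof.* Take a $1/(2DT)$-net of $\mathcal B_D$ with at most $(1+4D^2T)^d$ points. Write

$$R_t(\theta)=\mathcal L_{t,i}(\theta)-\mathcal L_{t,i}(\theta_i),\qquad S_t(\theta)=\sum_{s<t}\mathrm{He}(\theta^\top x_s,\theta_i^\top x_s).$$

For fixed $\theta$, both $e^{-R_t(\theta)}$ and $e^{S_t(\theta)-R_t(\theta)/2}$ are nonnegative supermartingales that start at $1$. For the second, note that the square root of a one-step likelihood ratio has conditional mean $1-\mathrm{He}\le e^{-\mathrm{He}}$.

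Ville's inequality and a union bound show that, with probability at least $1-\delta$,

$$-R_t(\theta)\le\gamma-1,\qquad S_t(\theta)-R_t(\theta)/2\le\gamma-1$$

for all net points, objectives and rounds. By Lemma 3(a), moving to the nearest net point changes $R_t$ by at most $1$ and $S_t$ by at most $1/2$. Both inequalities thus hold on all of $\mathcal B_D$, with $\gamma$ in place of $\gamma-1$.

The first inequality gives $\theta_i\in\mathcal C_{t,i}$. For $\theta\in\mathcal C_{t,i}$ we have $R_t(\theta)\le\gamma$, so the second gives $S_t(\theta)\le3\gamma/2$. Lemma 3(b) bounds the terms $s<t$ of $\|\theta-\theta_i\|^2_{H_t(\vartheta)}$ by $CD^4\gamma$ in total. The identity matrix and the term $s=t$ add at most $8D^2$. $\square$

**Lemma 5.** *On the event of Lemma 4, for any learner and every set $\mathcal T\subseteq[T]$,*

$$\sum_{t\in\mathcal T}w_t(x_t)\le\tilde O\Big(\min\Big\{d\sqrt{\Gamma_\infty|\mathcal T|},\ d\sqrt{\Gamma_m|\mathcal T|}+d^2/\kappa\Big\}\Big).$$

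*Proof.* In each round, choose $j_t\in[m]$ and $\tilde\theta_t\in\mathcal C_{t,j_t}$ such that

$$|\mu(\tilde\theta_t^\top x_t)-\mu(\theta_{j_t}^\top x_t)|\ge w_t(x_t)/2.$$

Put $\zeta_t=|(\tilde\theta_t-\theta_{j_t})^\top x_t|$. By the mean value theorem, (1) and Lemma 4, some $\vartheta_t$ between $\theta_{j_t}$ and $\tilde\theta_t$ satisfies

$$w_t(x_t)\le2e^{-h(\vartheta_t^\top x_t)}\zeta_t\le2\sqrt{\bar\gamma}\,e^{-h(\vartheta_t^\top x_t)}\|x_t\|_{H_t(\vartheta_t)^{-1}}.$$

Since $\bar\gamma=\tilde O(d)$, the Cauchy–Schwarz inequality and Corollary 1 with $\ell=\infty$ give the first bound.

For the second bound, Lemma 4 also gives $\zeta_t\le\sqrt{\bar\gamma}\|x_t\|_{H_t(\theta_{j_t})^{-1}}$. If $\zeta_t\le1/D$, then $h(\vartheta_t^\top x_t)\ge h(\theta_{j_t}^\top x_t)-1$, and so

$$w_t(x_t)\le2e\sqrt{\bar\gamma}\,e^{-h(\theta_{j_t}^\top x_t)}\|x_t\|_{H_t(\theta_{j_t})^{-1}}.$$

By Corollary 1 with $\ell=m$, these rounds contribute $\tilde O(d\sqrt{\Gamma_m|\mathcal T|})$.

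In the remaining rounds, $w_t(x_t)\le1<D^2\zeta_t^2$. Since $H_t(\theta_{j_t})\succeq I_d+\kappa\sum_{s\le t}x_sx_s^\top$, inequality (3) bounds their contribution by $D^2\bar\gamma\, d\log(1+T)/\kappa$. $\square$

We now prove Theorem 2 on the event of Lemma 4. Consider a block that starts at round $t$. All confidence intervals are valid, so $\mathcal O^*\subseteq\mathcal O_t$. The envy therefore vanishes after the first round of the block.

For $x\in\mathcal O_t$ and $x'\in\mathcal O^*$, Step 1 provides an objective $i$ with $\underline\mu^i_{t,x'}\le\overline\mu^i_{t,x}$. By Step 2,

$$\mu^i_{x'}-\mu^i_x\le w_t(x')+w_t(x)\le2w_t(x_t).$$

The regret of the block is thus at most $2kw_t(x_t)$. Applying Lemma 5 to the $\lceil T/k\rceil$ first rounds of the blocks finishes the proof. $\square$

### 4.4 Proof of Theorem 3

We hide one hypercube problem, of the kind used in linear bandit lower bounds (Lattimore and Szepesvári, 2020), in each of $M$ objectives. The hypercubes are placed so that pulling an arm from one reveals little about the others.

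Let $z_0\in[0,D/7]$ be a maximizer in (2), and set

$$z_1=\frac{D+z_0}2,\qquad a=z_1-\frac1D,\qquad b=a-z_0,$$

$$n=\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad M=\min\big\{m,\lceil e^{h(D)}\rceil\big\},\qquad\varepsilon=c_1ne^{h(z_0)}\sqrt{\frac{\Gamma_m}{DT}}.$$

Here $c_1\le1$ is a small universal constant, fixed in Lemma 6.

We record some consequences of these choices. By (2), $e^{2h(z_0)}\Gamma_m\le e^{h(z_1)}\le1/\kappa$, so the assumption on $T$ gives $\varepsilon\le1/D$. We also have $a+b=D-2/D$ and $b\ge3D/7-1/D\ge2\varepsilon$. The assumption on $d$ makes $n/h(D)^2$ larger than any required constant. Finally,

$$\frac{e^{-h(z_0)}}M+e^{-h(z_1)}\le\frac{2e^{-2h(z_0)}}{\Gamma_m}.\tag{5}$$

If $M=m$, this is immediate from (2). Otherwise the first term is at most $e^{-h(D)}\le e^{-h(z_1)}$, and (2) applies again.

**Nearly orthogonal directions.** Put $\lambda=bh'(a)$, which is at most $h(D)$ for both links. There are unit vectors $f_1,\dots,f_M\in\mathbb R^n$ such that, for every $j$,

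$$f_i^\top f_j\le\tfrac12\quad(i\ne j),\qquad\sum_{i\ne j}e^{\lambda f_i^\top f_j}\le16M.\tag{6}$$

To see this, draw $2M$ independent uniform vectors from $\{\pm n^{-1/2}\}^n$. For $i\ne j$, we have $\mathbb Ee^{\lambda f_i^\top f_j}\le e^{\lambda^2/(2n)}\le2$. By the inequalities of Hoeffding and Markov, a given index violates (6) with probability at most $2Me^{-n/8}+1/4\le1/2$. Some outcome therefore has at least $M$ indices that satisfy (6), and we keep $M$ of them.

**The instances.** We work in $\mathbb R\times\mathbb R^n\times\mathbb R^n\subseteq\mathbb R^d$. The arms are

$$x_{j,v}=\Big(\sqrt{a/D},\ \sqrt{b/D}\,f_j,\ \frac v{D\sqrt n}\Big),\qquad j\in[M],\ v\in\{\pm1\}^n,$$

together with the reference arm $x_{\rm ref}=\big((z_0-\frac34\varepsilon)/\sqrt{aD},\,0,\,0\big)$.

Draw $\omega_1,\dots,\omega_M$ independently and uniformly from $\{\pm1\}^n$, and let

$$\theta_i=\Big(-\sqrt{aD},\ \sqrt{bD}\,f_i,\ \frac{\varepsilon D\,\omega_i}{\sqrt n}\Big),\qquad i\le M.$$

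For $i>M$, let $\theta_i=(-\sqrt{aD},0,0)$. The reward components are independent given the arm.

These instances are admissible, because $\|x_{j,v}\|^2=1-D^{-2}$, $\|x_{\rm ref}\|\le1$ and $\|\theta_i\|^2\le D^2-2+\varepsilon^2D^2\le D^2$. For $i\le M$,

$$\theta_i^\top x_{j,v}=-a+b\,f_i^\top f_j+\varepsilon\,v^\top\omega_i/n.\tag{7}$$

By (6) and $b\ge2\varepsilon$, the linear predictors satisfy

$$\theta_j^\top x_{j,v}=-z_0+\varepsilon\frac{v^\top\omega_j}n,\qquad\theta_i^\top x_{j,v}\le-z_0\ \ (i\ne j),\qquad\theta_i^\top x_{\rm ref}=-z_0+\tfrac34\varepsilon\ \ (i\in[m]).$$

In particular, $x_{j,\omega_j}$ is the unique maximizer of objective $j$, so it is Pareto optimal.

By (1), raising a predictor by $\varepsilon/4$ within $[-z_0,-z_0+\varepsilon]$ raises the mean by at least

$$\Delta_0:=\frac{\varepsilon e^{-h(z_0)}}{16e}\ge c\,d\sqrt{\frac{\Gamma_m}{DT}}.\tag{8}$$

Call $x_{j,v}$ *bad* if $v^\top\omega_j\le n/2$. The reference arm beats a bad arm by at least $\Delta_0$ in every objective, so every bad arm has gap at least $\Delta_0$. By Hoeffding's inequality, at most $1+M2^ne^{-n/8}$ arms are not bad.

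From now on, probabilities include the draw of the $\omega_j$, and $\mathrm{MI}$ denotes mutual information.

**Lemma 6.** *If $c_1$ is small enough, every learner satisfies*

$$\frac1M\sum_{j=1}^M\mathrm{MI}(\omega_j;\mathcal H_T)\le\frac n{400}.$$

*Proof.* For distinct $i,j\le M$, equation (7) and the convexity and Lipschitz continuity of $h$ give

$$h(\theta_i^\top x_{j,v})\ge h(a-bf_i^\top f_j)-1\ge h(z_1)-\lambda f_i^\top f_j-2.$$

Also, $h(\theta_j^\top x_{j,v})\ge h(z_0)-1$. By (5) and (6), every arm $x\ne x_{\rm ref}$ therefore satisfies

$$\sum_{i\le M}e^{-h(\theta_i^\top x)}\le CM\,e^{-2h(z_0)}/\Gamma_m.\tag{9}$$

Let $\mathbb P_\omega$ be the law of $\mathcal H_T$ given all the signs. Let $\mathbb P_\omega^{i,l}$ be the law obtained by replacing the sign $\omega_i^l$ with $0$. The signs are independent, so the chain rule gives

$$\mathrm{MI}(\omega_i;\mathcal H_T)\le\sum_{l=1}^n\mathrm{MI}(\omega_i^l;\mathcal H_T\mid\text{all other signs})\le\sum_{l=1}^n\mathbb E\,\mathrm{KL}\big(\mathbb P_\omega\,\|\,\mathbb P_\omega^{i,l}\big).$$

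The last step holds because $\mathbb P_\omega^{i,l}$ does not depend on $\omega_i^l$.

The replacement affects only objective $i$. It moves the predictor by $\varepsilon/n$ on every arm except $x_{\rm ref}$, where it has no effect. Decomposing the divergence over rounds and using Lemma 3(c) and (9), we obtain

$$\sum_{i\le M}\mathrm{MI}(\omega_i;\mathcal H_T)\le nT\cdot CD\frac{\varepsilon^2}{n^2}\cdot\frac{Me^{-2h(z_0)}}{\Gamma_m}=Cc_1^2nM.$$

Choose $c_1$ so that $Cc_1^2\le1/400$. $\square$

We use Fano's inequality in the following form. Suppose that an event $\mathcal F$, determined by $(\omega_j,\mathcal H_T)$, has probability at most $e^{-r}$ under the product of their marginal laws. Then data processing gives

$$\Pr(\mathcal F)\le\big(\mathrm{MI}(\omega_j;\mathcal H_T)+\log2\big)/r.\tag{10}$$

Fix $j$ with $\mathrm{MI}(\omega_j;\mathcal H_T)\le n/400$. Put $\tau=2^{-n}e^{n/16}$ and $\mathcal F_t=\{p_t(x_{j,\omega_j})>\tau\}$. At most $1/\tau$ arms have probability above $\tau$, so $\mathcal F_t$ has probability at most $e^{-n/16}$ under the product law. Since $n$ is large, (10) gives $\Pr(\mathcal F_t)\le1/8$.

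The arm $x_{j,\omega_j}$ is Pareto optimal. Outside $\mathcal F_t$, Definition 2 therefore gives

$$\begin{aligned}1-\mathrm{env}_t&\le\sum_x\min\{p_t(x),p_t(x_{j,\omega_j})\}\\&\le p_t(\text{bad arms})+\tau\big(1+M2^ne^{-n/8}\big)\\&\le p_t(\text{bad arms})+(M+1)e^{-n/16}.\end{aligned}$$

The last term is at most $1/8$. Hence $\mathbb E[\mathrm{env}_t]+\Pr(x_t\text{ is bad})\ge3/4$. Summing over rounds yields

$$\mathbb E[UF(T)]+\frac{\mathbb E[PR(T)]}{\Delta_0}\ge\frac{3T}4.$$

A weakly fair learner thus has expected regret at least $\Delta_0T/4$ on average over the instances, and so on at least one of them. The theorem follows from (8). $\square$

### 4.5 Proof of Theorem 4

On the event of Lemma 4, we have $\max_x\mu_x^{i_t}\le\overline\mu^{i_t}_{t,x_t}$. The regret of round $t$ is then at most $w_t(x_t)$, and Lemma 5 gives the upper bound.

For the lower bound, use the instances of Section 4.4 and request the objectives $1,\dots,M$ cyclically. Since $T\ge M$, each is requested at least $T/(2M)$ times.

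Suppose that $i_t=j$. The regret of round $t$ is at least $\Delta_0$ unless $x_t=x_{j,v}$ with $v^\top\omega_j>n/2$. This event has probability at most $e^{-n/8}$ under the product law. By (10), its true probability is at most

$$\pi_j=8\big(\mathrm{MI}(\omega_j;\mathcal H_T)+\log2\big)/n.$$

By Lemma 6, the average of the $\pi_j$ is at most $1/2$. Therefore

$$\mathbb E[RR(T)]\ge\Delta_0\frac T{2M}\sum_{j=1}^M(1-\pi_j)_+\ge\frac{\Delta_0T}4,$$

and (8) completes the proof. $\square$

## 5 Conclusion and Future Work

We determined, up to logarithmic factors, how the curvature of the link and the number of objectives jointly affect fair learning under the logit and probit models. With many objectives, the factor $1/\kappa$ of Lu et al. (2019) can be lowered to $\kappa^{-1/4}$ and $\kappa^{-1/7}$ respectively while guaranteeing fairness. No weakly fair learner achieves a smaller exponent.

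Three questions remain. First, our algorithm stores its history and optimizes over confidence sets, and we do not know whether one-pass updates attain the same rates. Second, we have not shown that the dependence on the block length $k$ or the additive term in Theorem 2 is optimal. Third, our lower bound requires $d\ge C\log^2(1/\kappa)$, and smaller dimensions may allow better rates.
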